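# The Limits of Size-Oblivious Utility Costs in Bottleneck Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bottleneck routing game, unweighted players choose paths from given strategy sets, and the social cost $C$ is the largest edge congestion. Kannan and Busch showed that exponential player costs make the price of anarchy logarithmic in the number $m$ of edges. We ask whether any other cost does better. We allow every rule that computes a player's cost from the congestions along its path, provided that the same rule is used for all players and all networks. The rule need not be additive, monotone or symmetric.

We prove that if such a rule guarantees pure Nash equilibria and has price of anarchy $o(m^{1/9})$, then even its price of *stability* is $\Omega(\log m)$, with a constant that depends on the rule. When the price of anarchy is poly-log, the existence guarantee is not needed. Hence no such rule has price of anarchy $o(\log m)$. If the rule may also depend on the largest path length in the game, the optimal asymptotic bound on the price of anarchy becomes $(1+o(1))\ln m/\ln\ln\ln m$.

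## I. Introduction

We consider networks in which each packet belongs to a selfish player who picks one path from a given set. An outcome is judged by its congestion $C$, the largest number of paths on one edge, relative to the optimum $C^*$. The price of anarchy measures the worst pure Nash equilibrium in this way, and the price of stability measures the best.

If each player pays the largest congestion on its own path, the price of stability is 1, but the price of anarchy can be proportional to the number $m$ of edges [3], [4]. Kannan and Busch [1] proposed keeping the social cost and changing the player cost to
$$\sum_{e\in p}2^{C_e},$$
where $p$ is the player's path and $C_e$ is the congestion of edge $e$. They bounded the price of anarchy by $O(\log L\cdot\log m)$, where $L$ is the largest path length. They later showed that it is $\Theta(\log m)$ in the worst case [2].

These results leave open how much a better choice of cost could gain. One might hope for a smaller price of anarchy, or for a moderate price of anarchy together with a nearly optimal best equilibrium.

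### A. Contributions

A *cost rule* is any function from the sequence of congestions on a path to a cost. It is size-oblivious, since the same function is used in every game. We prove the following.

1. **Polynomial anarchy or logarithmic stability** (Theorem IV.3). Suppose that a rule guarantees pure equilibria and has price of anarchy $o(m^{1/9})$. Then there are series-parallel games with $C^*=O(1)$ whose *only* equilibrium has $C=\Omega(\log m)$. The maximum-congestion rule shows that some hypothesis on the price of anarchy is necessary.

2. **No rule is sublogarithmic** (Theorem IV.6). The same conclusion holds for every rule with poly-log price of anarchy, even if some games have no equilibrium.

3. **The leading constant is optimal** (Theorem IV.7). Exponential costs with a fixed base $b>1$ guarantee $C\le bC^*+\log_b m+O(1)$. If any rule guarantees $C\le bC^*+g(m)$ with $g(m)\le m^{o(1)}$, then $g(m)\ge(1-o(1))\log_b m$.

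4. **The value of knowing $L$** (Theorem V.2). If the rule may depend on $L$, then price of anarchy $(1+o(1))\ln m/\ln\ln\ln m$ is achievable. No smaller leading constant holds for all large $m$.

The first result is the main one. We show that guaranteed existence of equilibria forces an arbitrary rule to agree locally with some additive weights. These weights cannot grow too quickly, because otherwise one player's move could trigger a cascade that destroys every equilibrium. A player can therefore be made to prefer one congested edge to a long path of less congested edges. A recursive network turns this preference into a bad unique equilibrium.

### B. Related Work

The closest results concern specific cost families. Besides [1], [2], Kannan, Busch and Vasilakos [5] showed that polynomial costs of degree $k$ have price of anarchy $\Theta(m^{1/(k+1)})$. The best earlier lower bound we know that applies to all rules is $\Omega(\log m/\log\log m)$, from restricted parallel links [6], [7]. It concerns only the worst equilibrium. It also holds when the rule knows $m$, and in that setting it is tight (Section V).

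Trade-offs between anarchy and stability have been proved for total cost under local taxes [8] and for scheduling mechanisms [9]. Kukushkin [10] showed that guaranteed existence of equilibria forces additivity for continuous, strictly increasing ways of aggregating resource costs. Our rules are defined on integers and may have arbitrary ties, so that result does not apply.

We reuse several ideas. Our ring networks extend the cycle example of [4]. Our recursive networks follow the expansion chains of [1] and the examples of [6], [7]. The derivation of additive weights from a theorem of the alternative follows Scott [11], and the cascade is modeled on Granovetter's threshold process [12].

### Outline of Paper

Section II fixes notation. Section III derives the structure of rules that guarantee equilibria. Section IV proves the lower bounds on the price of stability. Section V gives the matching upper bounds and treats rules that know $L$. Section VI lists open problems.

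## II. Definitions

### A. Path Routings

A network is an undirected graph, and all paths are simple. A *routing* assigns a path to every player. The number of paths on edge $e$ is $C_e$, and $C=\max_e C_e$. We write $x^{[n]}$ for the sequence consisting of $n$ copies of $x$. The symbol $\log$ denotes the base 2 logarithm.

### B. Routing Games

A game specifies a network and, for each player, a nonempty set of paths from its source to its destination. The longest of these paths has length $L$, and the smallest congestion of a routing is $C^*$. A *fixed player* has only one path, which consists of one edge.

A *cost rule* is a real-valued function $\Phi$ on nonempty finite sequences of positive integers. A player on the path $e_1,\dots,e_n$ pays $\Phi(C_{e_1},\dots,C_{e_n})$. We say that a strategy *sees* the congestions it would have if its player chose it while the others stayed in place.

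A *Nash-routing* is a routing in which no player can lower its cost by changing its path. The rule is *stable* if every game has a Nash-routing.

Let $\rho(m)$ be the supremum of $C/C^*$ over all Nash-routings of all games with at most $m$ edges. This is the *price of anarchy* of the rule. The *price of stability* is defined in the same way, using only the best Nash-routing of each game.

We allow parallel edges for convenience. To obtain our lower bounds on simple graphs, apply them to the rule $\Phi'(a_1,\dots,a_n)=\Phi(a_1,a_1,\dots,a_n,a_n)$ and subdivide every edge.

### C. Games on Resources

We sometimes describe a strategy as a list of distinct *resources*. Such a game is realized in a network as follows. Each resource is a separate edge. Each player receives a new source and a new destination. Each of its lists is completed to a path by new edges that no other strategy uses. A player whose resources have congestions $a_1,\dots,a_n$ then pays
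$$\Psi(a_1,\dots,a_n):=\Phi(1,a_1,1,a_2,\dots,1,a_n,1).$$
The number of edges is at most three times the total length of the lists. A private resource carrying $y-1$ fixed players supplies a constant entry $y$.

## III. Cost Rules and their Stability

Throughout this section, $\Phi$ is stable and $\rho(m)=o(m^{1/9})$.

### A. Local Additivity

Consider two players whose strategies are named 0 and 1, and positive integers $g,h$ with $|g-h|=1$. A *$(g,h)$-link* between the players consists of two resources, each carrying $\min(g,h)-1$ fixed players. For $s\in\{0,1\}$, resource $s$ belongs to strategy $s$ of the first player. It belongs to strategy $s$ of the second player if $g>h$, and to strategy $1-s$ if $g<h$.

Thus each strategy of either player contains one resource of the link. It sees $g$ there if it agrees with the other player's choice, and $h$ otherwise.

A *step* $a\to a'$ is a pair of sequences of equal length with $|a_i-a'_i|\le1$ for all $i$. Its *type* is the multiset of pairs $(a_i,a'_i)$ with $a_i\ne a'_i$.

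**Lemma III.1.** *If the steps $a\to a'$ and $c\to c'$ have the same type and $\Psi(a)<\Psi(a')$, then $\Psi(c)\le\Psi(c')$.*

*Proof.* Join two players by one $(g,h)$-link for each pair $(g,h)$ in the type. Add private resources and order the lists so that the players see $a$ and $c$ when they agree, and $a'$ and $c'$ when they disagree. The first player strictly prefers to agree. If $\Psi(c)>\Psi(c')$, the second strictly prefers to disagree, and there is no Nash-routing. ∎

Swapping two entries that differ by one is a step with the same type as its reverse, so it preserves $\Psi$. If a sequence takes exactly the values $1,\dots,X+1$, with $X\ge1$, these swaps form a connected graph on its entries. They therefore generate all permutations. On such sequences, $\Psi$ depends only on the multiplicities of the values.

From now on, $X$ is a sufficiently large integer and
$$r=2X^5,\qquad R=32Xr.$$
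A sequence over $\{1,\dots,Y+1\}$ is *$q$-rich* if each of these values occurs at least $q$ times.

**Lemma III.2.** *For each integer $Y$ with $X/2\le Y\le X$, there are $R$-rich sequences $a,c$ over $\{1,\dots,Y+1\}$, of equal length $O(X^8)$, with $\Psi(a)<\Psi(c)$.*

*Proof.* Take $Y+1$ players, indexed cyclically. For each player $i$ and each $1\le y\le Y+1$, create a block $(y,i)$ of $R$ resources. Put this block in the first strategies of players $i,\dots,i+y-1$. Every first strategy has length $n=R(Y+1)(Y+2)/2$.

The second strategy of player $i$ consists of the blocks $(y,i+1)$ for $1\le y\le Y$, together with $n-YR\ge R$ new private resources. It is disjoint from that player's first strategy.

The second strategies together have congestion 1, while the first strategies have congestion $Y+1$. The network has $O(X^9)$ edges, so its price of anarchy is $o(X)$. The first strategies therefore do not form a Nash-routing, and some player strictly prefers its second strategy. Both strategies of that player see $R$-rich sequences. ∎

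For a function $f:\{1,\dots,X+1\}\to\mathbb R$, put $f(a)=\sum_i f(a_i)$ and $\delta_y=f(y+1)-f(y)$. Name the two values $y,y+1$ as $\mathrm{lo}(y),\mathrm{hi}(y)$ so that
$$f(\mathrm{hi}(y))-f(\mathrm{lo}(y))=|\delta_y|.$$

**Lemma III.3.** *There is a function $f$ with $\max_y|\delta_y|=1$ for which the following hold. All sequences are over $\{1,\dots,X+1\}$.*

*(a) Let $a\to a'$ be a step, of any length, that changes $\ell$ entries. If $\Delta=f(a')-f(a)>0$ and $\ell\lceil1/\Delta\rceil\le r$, then $\Psi(a)\le\Psi(a')$.*

*(b) Suppose that $\gamma=|\delta_w|\ge1/r$ for some $w$. Then there is an $r$-rich sequence $a^*$ such that, whenever $a$ and $a'$ each arise from $a^*$ by changing at most $r$ entries,*
$$f(a)\le f(a^*)\ \text{ and }\ f(a')\ge f(a^*)+\gamma\quad\Longrightarrow\quad\Psi(a)<\Psi(a').$$

*Proof.* Let $n$ be the length given by Lemma III.2 for $Y=X$. Encode a sequence of length $n$ by $t\in\mathbb Z^X$, where $t_y$ counts the entries greater than $y$. For 1-rich sequences we may write $\Psi(t)$.

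We use the maximum norm. Adding $v$ to $t$ changes each multiplicity by at most $2\|v\|$. If $t$ is $2\|v\|$-rich, this addition is realized by a step whose type depends only on $v$: for each $y$, raise $v_y$ entries from $y$ to $y+1$ if $v_y>0$, and lower $|v_y|$ entries from $y+1$ to $y$ if $v_y<0$.

Let $V$ be the set of integer vectors $v$ with $\|v\|\le4r$ such that $\Psi(t)<\Psi(t+v)$ for some $(R/2)$-rich $t$. We claim that no nonempty list of vectors from $V$, with repetitions allowed, sums to zero.

Suppose that one does. The Steinitz lemma [13] states that vectors in $\mathbb R^X$ with norm at most 1 and sum zero can be ordered so that every partial sum has norm at most $X$. Order the list so that its partial sums have norm at most $4Xr$. Start at a point $t$ that witnesses the membership of the first vector in $V$, and add the vectors in turn. Every point visited is $8Xr$-rich, so every addition is realized by its step. By Lemma III.1 no step decreases $\Psi$, and the first step increases it. The walk returns to $t$, which is a contradiction.

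By the claim, and because $V$ is finite and integral, the convex hull of $V$ does not contain 0. Hence there is $\delta\in\mathbb R^X$ with $\delta\cdot v>0$ for all $v\in V$.

Now take the two sequences of Lemma III.2. Set aside $R$ copies of each value, and transform the first into a permutation of the second by unit changes of the other entries. Some change increases $\Psi$. This gives an $R$-rich $t^0$ and a signed unit vector $u^0$ with
$$\Psi(t^0)<\Psi(t^0+u^0).\tag{1}$$
In particular $V$ is nonempty, so $\delta\ne0$. Scale so that $\|\delta\|=1$. Define $f(1)=0$ and $f(y+1)=f(y)+\delta_y$, so that $f(a)=\delta\cdot t$ when $t$ encodes $a$. For integer vectors with $\|u\|,\|u'\|\le2r$ we have
$$\delta\cdot u\le\delta\cdot u'\quad\Longrightarrow\quad\Psi(t^0+u)\le\Psi(t^0+u'),\tag{2}$$
since otherwise $u-u'$ would belong to $V$.

For (a), start at $t^0$ and perform $\lceil1/\Delta\rceil$ steps of the given type, using fresh entries each time. At most $r$ entries change, and $f$ grows by at least $1\ge\delta\cdot u^0$. By (1) and (2), the final cost exceeds $\Psi(t^0)$. Some step of this type therefore increases $\Psi$, and Lemma III.1 gives (a).

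For (b), run the same walk with the step that changes one entry from $\mathrm{lo}(w)$ to $\mathrm{hi}(w)$. It takes $\lceil1/\gamma\rceil\le r$ steps. Let $a^*\to a^{**}$ be a step that increases $\Psi$. Then $a^*$ is $r$-rich and $f(a^{**})=f(a^*)+\gamma$. The encodings of $a,a^*,a^{**},a'$ are within distance $2r$ of $t^0$, so (2) gives
$$\Psi(a)\le\Psi(a^*)<\Psi(a^{**})\le\Psi(a').\qquad∎$$

### B. Growth of the Weights

We next show that the increments $\delta_y$ cannot be concentrated near $X$. The proof compares them with the following preference between paths of constant length.

**Lemma III.4.** *There is a constant $k$, depending only on $\Phi$, such that for all $x\ge2k$ and $\{g,h\}=\{x,x+1\}$,*
$$\Phi\big(1,h,1^{[k]}\big)<\Phi\big(x-1,g,(h-1)^{[k]}\big).$$

*Proof.* Choose $k\ge3$ with $\rho(4k^2)<k/2$. Take two teams of $x-1$ players and two node-disjoint paths of $k+2$ edges. Each path is the first strategy of all members of one team. Add at most two fixed players per edge so that each path has congestions $(x-1,g,(h-1)^{[k]})$.

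Split each team as evenly as possible into $k$ groups. The second path of group $i$ consists of one new edge, the $(i+2)$nd edge of the other team's path, and $k$ more new edges. It sees $(1,h,1^{[k]})$.

The network has at most $4k^2$ edges. The second paths give congestion at most $x/k+2\le2x/k$, and the first paths give congestion at least $x$. By the choice of $k$, the first paths do not form a Nash-routing. ∎

**Lemma III.5.** *Let $B=4k+5$ and $d=\lfloor\log_B X\rfloor$, and let $f$ be as in Lemma III.3. Then $|\delta_z|\ge X^{-3}$ for some $z\le X-d$.*

*Proof.* Let $z$ be the least index with $|\delta_z|\ge X^{-3}$, and suppose that $z>X-d$. Put
$$\gamma=|\delta_w|=\max_{y<z}|\delta_y|<X^{-3}.$$

*Case 1: $\gamma<1/r$.* We construct a Nash-routing that violates the bound on $\rho$. Put $q=z-1$, $g=\mathrm{lo}(z)$ and $h=\mathrm{hi}(z)$, and consider
$$a=\big(g^{[q]},(h-1)^{[q^2]}\big),\qquad a'=\big(h^{[q]},1^{[q^2]}\big).$$
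We pass from $a$ to $a'$ in $q$ steps. Each step changes one of the first $q$ entries from $g$ to $h$, and lowers each of the last $q^2$ entries by one if it exceeds 1. It changes at most $X^2$ entries and raises $f$ by at least $X^{-3}-q^2\gamma\ge X^{-3}/2$. Lemma III.3(a) gives $\Psi(a)\le\Psi(a')$.

Take two teams of $q$ players. The members of a team share a first strategy of $q+q^2$ resources, padded with fixed players so that its congestions are $a$. Split its last $q^2$ resources into $q$ equal blocks. The second strategy of the $i$th member of a team consists of the other team's $i$th block and $q^2$ private resources. It sees $a'$.

The first strategies form a Nash-routing with congestion at least $z$. The second strategies give congestion at most 2. The network has $O(X^3)$ edges, which contradicts $\rho(m)=o(m^{1/9})$.

*Case 2: $\gamma\ge1/r$.* We construct a game with no Nash-routing. Choose $x\in(X-d,X]$ to maximize $|\delta_x|B^{-x}$, and put
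$$\Lambda=|\delta_x|,\qquad S=\sum_{y<x}|\delta_y|.$$
Some index in $(X-d,X]$ has $|\delta_y|=1$, so $\Lambda\ge B^{-d}\ge1/X$. The choice of $x$ also gives $S\le\Lambda/(B-1)+X^{-2}$. Since $2(k+1)/(B-1)=1/2$, for large $X$ we have
$$\Lambda\ge2(k+1)(S+X\gamma)+\gamma.\tag{3}$$
By Lemma III.4, $\Phi(\beta)<\Phi(\alpha)$, where
$$\alpha=\big(x-1,\mathrm{lo}(x),(\mathrm{hi}(x)-1)^{[k]}\big),\qquad\beta=\big(1,\mathrm{hi}(x),1^{[k]}\big).$$
We arrange that one player always sees $\alpha$ on its current path and $\beta$ on its other path.

*The players.* Call a $(\mathrm{lo}(y),\mathrm{hi}(y))$-link a link of *level* $y$. Apart from fixed players, the game has the following.

- A *leader* has paths 0 and 1. Each has $k+2$ edges, and together they form a cycle.
- A *relay* has a link of level $x$ with the leader. The resources of this link are the second edges of the leader's paths.
- Each of the other $2(k+1)$ edges of the cycle has its own *crowd* of followers. Suppose that such an edge $e$ lies on path $s$, in a position where $\alpha$ has entry $M+1$. Then $M\le x-1$, and the crowd consists of followers $1,\dots,M$. A follower's strategy $s$ contains $e$ and is called *in*. Its strategy $1-s$ does not contain $e$ and is called *out*.

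Every two followers in the same crowd have a link of level $x$. Follower $j$ also has two links with the relay, of levels $j$ and $w$. The strategies of the relay and the followers are lists of resources, as in Section II-C. Each contains at most one edge of the cycle, so it is realized by a simple path.

*Calibration.* So far each of these lists has $O(X)\le r$ resources, all with congestion at most $X+1$. Assign them the following *nominal* congestions.

- For the relay, the link with the leader has its lo value, and every other link has its hi value.
- For follower $j$, the links with the relay have their lo values, and $e$ has value $\mathrm{hi}(j)$. The links within the crowd have the values that the strategy sees when, among the others, exactly followers $1,\dots,j-1$ are in.

Take $a^*$ from Lemma III.3(b). It is $r$-rich, so we can add private resources and order each list so that its nominal sequence is $a^*$. If a strategy sees the sequence $a$, call $f(a)-f(a^*)$ its *excess*. By Lemma III.3(b), a strategy with excess at most 0 is strictly cheaper than one with excess at least $\gamma$.

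Suppose now that the game has a Nash-routing.

*The relay agrees with the leader.* Its agreeing strategy has excess at most 0. Its other strategy has excess at least $\Lambda-2(k+1)(S+X\gamma)$, which is at least $\gamma$ by (3).

*The followers agree with the relay.* Consider follower $j$ in the crowd of an edge $e$ on path $s$. Let $q$ be the number of other followers in this crowd who are in. The excesses of its two strategies have three parts:

- The links within the crowd contribute $(j-1-q)\Lambda$ to *in* and $(q-j+1)\Lambda$ to *out*.
- The links with the relay contribute 0 to the strategy that agrees with the relay, and $|\delta_j|+\gamma$ to the other.
- The edge $e$ has congestion at most $x$, so it contributes a number in $[-S,S]$ to *in*. If $q=j-1$, the congestion seen is $j$ or $j+1$, and the contribution lies in $[-|\delta_j|,0]$.

Recall that $\Lambda\ge S$ by (3). If the relay plays $s$ and $q\ge j-1$, then *in* has excess at most 0 and *out* has excess at least $\gamma$. Induction on $j=1,\dots,M$ shows that the whole crowd is in.

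If the relay plays $1-s$ and $q\le j-1$, then *out* has excess at most 0 and *in* has excess at least $\gamma$. Induction on $j=M,\dots,1$ shows that the whole crowd is out.

The leader therefore sees $\alpha$ on its current path and $\beta$ on the other. It can improve, so no Nash-routing exists. This contradicts stability. ∎

## IV. Price of Stability

We say that $\Phi$ *forces congestion $\kappa\ln m$* if there is a constant $x_0$ with the following property. For every large $m$, some game on a series-parallel network with at most $m$ edges has $C^*\le x_0$ and exactly one Nash-routing, and that routing has $C\ge\kappa\ln m-2$. For $\kappa>0$ this implies price of stability $\Omega(\log m)$.

**Definition IV.1 (Jump).** A *$\lambda$-jump at $x$* consists of an integer $d\ge1$ and sequences $a,a',c$, of total length $\ell$ and with all entries at most $x-d$, such that $\ln(x\ell)\le\lambda d$ and
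$$\Phi(a,y,a')<\Phi(c)\qquad\text{for all }1\le y\le x.$$
The sequences $a$ and $a'$ may be empty.

**Lemma IV.2.** *If a rule has a $\lambda$-jump at every $x>x_0$, where $x_0\ge1$, then it forces congestion $(\ln m)/\lambda$.*

*Proof.* We build games $\Gamma_x$, each with a distinguished *root* edge. For $x\le x_0$, the game $\Gamma_x$ is a single edge with $x-1$ fixed players.

For $x>x_0$, take the jump at $x$, a root $e$, and $x-1$ new players. Each new player has its own cycle through $e$, with $\ell$ further edges. The cycle is split into the player's two paths. The first path has an edge for each entry of $a$, then $e$, then an edge for each entry of $a'$. The second has an edge for each entry of $c$. The edge for an entry $j$ is the root of a fresh copy of $\Gamma_j$. The construction only adds paths parallel to existing edges, so the network is series-parallel.

Allow one outside player to use the root of $\Gamma_x$. We claim that, whatever it does, the players of $\Gamma_x$ are all in equilibrium exactly when they all take their first paths. In that case they put congestion $x-1$ on the root.

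The claim is clear for $x\le x_0$. For larger $x$, each new player is the only outsider for its copies. By induction, when those copies are in equilibrium, its paths see $(a,y,a')$ and $c$ for some $1\le y\le x$. It strictly prefers the first, which proves the claim.

Thus $\Gamma_x$ has a unique Nash-routing, with $C\ge x-1$. If all non-fixed players take their second paths, each edge carries at most one of them and at most $x_0-1$ fixed players. Hence $C^*\le x_0$. By induction the number of edges is at most
$$1+(x-1)\,\ell\exp(\lambda(x-d))\le\exp(\lambda x).$$
Take $x=\lfloor(\ln m)/\lambda\rfloor$. ∎

### A. Stable Rules

**Theorem IV.3.** *Every stable cost rule with $\rho(m)=o(m^{1/9})$ forces congestion $\kappa\ln m$ for some $\kappa>0$. In particular, its price of stability is $\Omega(\log m)$.*

*Proof.* For large $X$, take $f,d,z$ from Lemma III.5. Apply Lemma III.2 with $Y=X-d$. This gives $R$-rich sequences $a,c$, with entries at most $X+1-d$, such that $\Psi(a)<\Psi(c)$.

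In $a$, mark one entry equal to 1 and select $2X^4$ other entries equal to $\mathrm{hi}(z)$. For $1\le y\le X+1$, define $a(y)$ by setting the marked entry to $y$ and the selected entries to $\mathrm{lo}(z)$.

We return from $a(y)$ to $a$ in $X$ steps. Each step restores $2X^3$ selected entries, and lowers the marked entry by one if it exceeds 1. It changes at most $2X^3+1\le r$ entries and raises $f$ by at least $2X^3|\delta_z|-1\ge1$. By Lemma III.3(a),
$$\Psi(a(y))\le\Psi(a)<\Psi(c)\qquad\text{for all }1\le y\le X+1.$$

Write this inequality in terms of $\Phi$. All entries other than the marked one are at most $X+1-d$, their number is $O(X^8)$, and $d=\lfloor\log_B X\rfloor$. For all large $X$, we therefore have a $(10\ln B)$-jump at $X+1$. Apply Lemma IV.2. ∎

### B. Arbitrary Rules

We now drop stability and assume more about the price of anarchy. In the next constructions, a *bundle* is a set of parallel edges. The first paths that cross a bundle are spread evenly over its edges, and so, separately, are the second paths.

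**Lemma IV.4.** *Let $1\le j<n$. If $\Phi(x^{[n]})\le\Phi((x+1)^{[j]})$, then some game with at most $2n^2$ edges and $L=n$ has a Nash-routing with $C=x$, while $C^*\le\lceil xj/n\rceil$.*

*Proof.* Take a ring of $n+j$ nodes, with a bundle of $n$ edges between consecutive nodes. From each node $u$, send $x$ players to $u+n$. Their first paths go forward through $n$ bundles, and their second paths go backward through $j$ bundles. The first paths put $x$ players on every edge and form a Nash-routing. The second paths put $xj$ players on every bundle. ∎

**Lemma IV.5.** *Let $\rho(m)=o(m)$. Suppose that for every large $y$ there are integers $n\ge1$ and $1\le d<y$ with*
$$\Phi(y)<\Phi\big((y-d)^{[n]}\big),\qquad\ln(yn)\le\lambda d.$$
*Then $\Phi$ forces congestion $(\ln m)/\lambda$.*

*Proof.* Given $x$, let $y$ maximize $\Phi(y)$ over $1\le y\le x$. Put $x$ players on one edge, and give each a private parallel edge carrying $y-1$ fixed players. This is a Nash-routing and $C^*\le y$. Hence $y\ge x/\rho(x+1)$, which tends to infinity.

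For large $x$, take the $n$ and $d$ belonging to this $y$. Then $\Phi(y')<\Phi((y-d)^{[n]})$ for every $y'\le x$, and
$$\ln(xn)\le\ln(yn)+(x-y)/y\le\lambda(d+x-y).$$
This is a $\lambda$-jump at $x$, and Lemma IV.2 applies. ∎

**Theorem IV.6.** *Every cost rule with $\rho(m)\le(\log m)^{O(1)}$ forces congestion $\kappa\ln m$ for some $\kappa>0$. In particular, no cost rule has $\rho(m)=o(\log m)$.*

*Proof.* Fix a positive integer $c$ such that $K_i=2^{ci}$ satisfies $\rho(2^{2^i})\le K_i/2$ for all large $i$. For a large $i_0$, define
$$n_{i_0}=K_{i_0},\quad d_{i_0}=1,\qquad n_{i+1}=K_i^3n_i^2,\quad d_{i+1}=2d_i+3.$$
We choose $i_0$ large enough that, for all $i\ge i_0$,
$$2^{-i}\log n_i\le3c\sum_{j\ge i_0}j2^{-j}\le\tfrac18.$$
We claim that
$$\Phi(x+d_i)<\Phi\big(x^{[n_i]}\big)\qquad\text{for all }x\ge K_i.\tag{4}$$
For $i=i_0$, a failure would give, by Lemma IV.4, a game with at most $2^{2^i}$ edges and ratio at least $x/\lceil x/K_i\rceil>K_i/2$.

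Assume (4) for $i$, and write $K=K_i$, $n=n_i$, $d=d_i$ and $n'=n_{i+1}$. Suppose that $\Phi(x^{[n']})\le\Phi(x+2d+3)$ for some $x\ge K_{i+1}$. Take a ring of $n'+n^2$ nodes. For each node $u$, create:

- a bundle of $n'$ *short* edges from $u$ to $u+1$;
- a bundle of $K^2n$ *medium* edges from $u$ to $u+n$, each the first path of $x+d+1$ players whose second paths consist of $n$ short edges;
- a bundle of $K$ *long* edges from $u$ to $u+n^2$, each the first path of $x+2d+2$ players whose second paths consist of $n$ medium edges;
- $x$ further players from $u$ to $u+n^2$, whose first paths go backward over $n'$ short edges and whose second paths are single long edges.

Under the first paths, each short edge has congestion $x$. The players on medium and long edges cannot improve, by (4) at $x+1$ and at $x+d+2$. The remaining players cannot improve by our supposition. So this is a Nash-routing with $C=x+2d+2$.

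Under the second paths, a short bundle carries at most $K^2n^2C$ players, a medium bundle at most $KnC$, and a long bundle at most $C$. Hence $C^*\le\lceil C/K\rceil<2C/K$. The network has at most $4n'^2\le2^{2^i}$ edges. This contradicts the choice of $K_i$ and proves (4).

For large $y$, take the largest $i$ with $2^{2^i}\le y$. Then $n_i\le y$, $d_i=\Theta(\log y)$ and $y-d_i\ge K_i$. Lemma IV.5 applies with a constant $\lambda$. ∎

**Theorem IV.7.** *Fix $b>1$ and a function $g(m)\le m^{o(1)}$. Suppose that, under a cost rule $\Phi$, every Nash-routing on at most $m$ edges satisfies $C\le bC^*+g(m)$. Then $\Phi$ forces congestion $(1-\varepsilon)\log_b m$ for every $0<\varepsilon<1$. Consequently $g(m)\ge(1-o(1))\log_b m$.*

*Proof.* Fix $B>b$ and $T\ge1$. For large $y$, put $d=\lfloor T\log_B y\rfloor$, $j_0=1$ and $j_{s+1}=\lceil Bj_s\rceil$. Then $j_d=\Theta(y^T)$.

Let $0\le s<d$ and $x=y-s-1$. If $\Phi(x^{[j_{s+1}]})\le\Phi((x+1)^{[j_s]})$, then Lemma IV.4 gives
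$$x\le b(x/B+1)+y^{o(1)}.$$
This is false for large $y$, since $x\ge y/2$. Chaining the opposite inequalities yields $\Phi(y)<\Phi((y-d)^{[j_d]})$.

The ratio $\ln(yj_d)/d$ tends to $(1+1/T)\ln B$. Choose $B$ and $T$ so that this limit is less than $(\ln b)/(1-\varepsilon)$, and apply Lemma IV.5. The resulting games have bounded $C^*$, which gives the bound on $g$. ∎

## V. Price of Anarchy

The *exponential rule of base $b$* is $\Phi(a)=\sum_i b^{a_i}$. It is additive, so it is stable by Rosenthal's theorem [14]. Part (a) of the next lemma is the standard summation of equilibrium inequalities. Part (b) adapts the expansion argument of [1] to a general base.

**Lemma V.1.** *Every Nash-routing of the exponential rule of base $b>1$ satisfies the following.*

*(a) $C\le bC^*+\max\{1,\log_b(m/\ln b)\}$.*

*(b) For every $\theta\ge2$, with $d=\lceil\log_b(2L)\rceil$,*
$$C\le2b\theta C^*+d+\frac{\ln m}{\ln b+(\ln\theta)/d}.$$

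*Proof.* Let $p$ and $p^*$ be a player's paths in the Nash-routing and in a fixed optimal routing. Then
$$\sum_{e\in p}b^{C_e}\le\sum_{e\in p^*}b^{C_e+1}.\tag{5}$$

(a) Summing (5) over the players gives $\sum_eD_eb^{D_e}\le0$, where $D_e=C_e-bC^*$. Each term is at least $-1/\ln b$. So $D_e\ge1$ implies $b^{D_e}\le m/\ln b$.

(b) Put $H=2b\theta C^*$. For an integer $y$, let $W_y=\sum_{e:\,C_e\ge y}b^{C_e}$. A player that uses an edge of congestion at least $y$ pays at least $b^y$. The edges with $C_e<y-d$ contribute at most $Lb^{y-d}\le b^y/2$ to the right side of (5). Such a player therefore pays at most
$$2b\sum_{e\in p^*:\,C_e\ge y-d}b^{C_e}.$$
Summing over these players gives $yW_y\le2bC^*W_{y-d}$. Hence $W_{y-d}\ge\theta W_y$ whenever $y\ge H$.

We may assume that $C\ge H$. Put $s=\lfloor(C-H)/d\rfloor$ and $y=C-sd$. Then
$$\theta^sb^C\le W_y\le W_{y-d}-W_y\le mb^y.$$
Thus $(\theta b^d)^s\le m$. Since $C<H+d+sd$, the bound follows. ∎

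Part (a) shows that Theorems IV.3 and IV.6 are tight in order, and that Theorem IV.7 is tight in its leading constant. It also shows that size-obliviousness is essential. The base $b=\sqrt{\ln m}$ gives price of anarchy $O(\log m/\log\log m)$, which matches [6], [7].

Knowing only $L$ is an intermediate case. A *length-aware rule* is a family of cost rules $(\Phi_L)_{L\ge1}$, where a game whose longest path has length $L$ uses $\Phi_L$. We define $\rho(m)$ as before.

**Theorem V.2.** *There is a stable length-aware rule with*
$$\rho(m)\le(1+o(1))\frac{\ln m}{\ln\ln\ln m}.$$
*Every length-aware rule with $\rho(m)=O(\log m)$, stable or not, has*
$$\rho(m)\ge(1-o(1))\frac{\ln m}{\ln\ln\ln m}.$$

*Proof.* Write $\mu=\ln\ln m$.

*Upper bound.* Let $\Phi_L$ be the exponential rule of base $b=2+\ln L/\ln(2+\ln L)$. We apply Lemma V.1(b) in two ranges.

If $\ln L\ge\mu/(\ln\mu)^2$, take $\theta=2$. Here $\ln b=(1-o(1))\ln\ln L\ge(1-o(1))\ln\mu$. Both $b$ and $d$ are $O(\ln L/\ln\ln L)$, which is $O((\ln m)/\mu)$ because $L\le m$. So $C/C^*\le(1+o(1))\ln m/\ln\mu$.

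Otherwise take $\theta=\sqrt{\ln m}$. Now $b$ and $d$ are $O(\mu/(\ln\mu)^2)$, so $(\ln\theta)/d=\Omega((\ln\mu)^2)$. Hence $C/C^*=o(\ln m/\ln\mu)$.

*Lower bound.* Put $L=\lceil\mu^\mu\rceil$ and $K=\lceil c\ln L\rceil$, where the constant $c>0$ is chosen so that $\rho(3L^2)\le K/2$. Let $d=\lfloor\log_K L\rfloor$.

For $n\le L$, we can make the game of Lemma IV.4 use $\Phi_L$ by adding one player on a separate path of $L$ edges. The game then has at most $3L^2$ edges. It follows that $\Phi_L((x+1)^{[j]})<\Phi_L(x^{[n]})$ whenever $x\ge K$ and $Kj\le n\le L$. Chaining along the lengths $1,K,\dots,K^{d-1},L$ gives
$$\Phi_L(x+d)<\Phi_L\big(x^{[L]}\big)\qquad\text{for all }x\ge K.\tag{6}$$

We build games $G_y$ whose root edge is the first path of $y$ players. The game $G_0$ is an unused edge. For $1\le y\le K$, the second path of each of the $y$ players is the root of its own copy of $G_{y-1}$. For $y=K+s(d+1)$ with $s\ge1$, the second path of each consists of the roots of its own $L$ copies of $G_{y-d-1}$.

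For $s\ge1$ the longest path has length $L$, so the game uses $\Phi_L$. The first paths form a Nash-routing of congestion $y$: the players added in stages up to $K$ are indifferent, and the others cannot improve by (6). The second paths give congestion 1.

The game $G_K$ has at most $(K+1)!$ edges, and each later stage multiplies the number of edges by at most $(y+1)L$. Choose
$$s=\left\lfloor\frac{\ln m-\ln((K+1)!)}{\ln L+\mu}\right\rfloor.$$
Since $\mu=o(\ln L)$ and $\ln K=(1+o(1))\ln\mu$, the final congestion is
$$K+s(d+1)=(1+o(1))\frac{\ln m}{\ln\mu}.$$
This is less than $\ln m-1$, so the network has at most $(K+1)!\,(L\ln m)^s\le m$ edges. ∎

## VI. Conclusions

Among rules that see only the congestions on a player's path, exponential costs have the optimal order of price of anarchy. They also have the optimal order of price of stability among stable rules whose price of anarchy is $o(m^{1/9})$. Improving the order of the price of anarchy requires more information:

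| The rule also knows | Optimal asymptotic bound on the price of anarchy |
|---|---|
| nothing | $\Theta(\log m)$ |
| the largest path length $L$ | $(1+o(1))\ln m/\ln\ln\ln m$ |
| the number of edges $m$ | $\Theta(\log m/\log\log m)$, by known arguments |

Two questions remain. We did not optimize the exponent $1/9$ in Theorem IV.3, and we do not know whether $\rho(m)=o(m)$ suffices. Also, our games use prescribed strategy sets, as in [1]. We do not know whether the lower bounds persist when every player may use every path between its endpoints.

## References

[1] R. Kannan and C. Busch, "The impact of exponential utility costs in bottleneck routing games," arXiv:0911.4150, 2009.

[2] R. Kannan and C. Busch, "Bottleneck congestion games with logarithmic price of anarchy," in *Proc. SAGT*, 2010, pp. 222–233.

[3] R. Banner and A. Orda, "Bottleneck routing games in communication networks," *IEEE J. Selected Areas in Communications*, vol. 25, pp. 1173–1179, 2007.

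[4] C. Busch and M. Magdon-Ismail, "Atomic routing games on maximum congestion," *Theoretical Computer Science*, vol. 410, pp. 3337–3347, 2009.

[5] R. Kannan, C. Busch and A. V. Vasilakos, "Polynomial bottleneck congestion games with optimal price of anarchy," arXiv:1010.4812, 2010.

[6] B. Awerbuch, Y. Azar, Y. Richter and D. Tsur, "Tradeoffs in worst-case equilibria," *Theoretical Computer Science*, vol. 361, 2006.

[7] M. Gairing, T. Lücking, M. Mavronicolas and B. Monien, "Computing Nash equilibria for scheduling on restricted parallel links," in *Proc. STOC*, 2004, pp. 613–622.

[8] R. Chandan, D. Paccagnan and J. R. Marden, "The unintended consequences of minimizing the price of anarchy in congestion games," arXiv:2107.06331, 2021.

[9] A. Filos-Ratsikas, Y. Giannakopoulos and P. Lazos, "The Pareto frontier of inefficiency in mechanism design," arXiv:1809.03454, 2018.

[10] N. S. Kukushkin, "Congestion games revisited," *International Journal of Game Theory*, vol. 36, 2007.

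[11] D. Scott, "Measurement structures and linear inequalities," *Journal of Mathematical Psychology*, vol. 1, 1964.

[12] M. Granovetter, "Threshold models of collective behavior," *American Journal of Sociology*, vol. 83, 1978.

[13] V. S. Grinberg and S. V. Sevast'yanov, "Value of the Steinitz constant," *Functional Analysis and Its Applications*, vol. 14, 1980.

[14] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *International Journal of Game Theory*, vol. 2, 1973.
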